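# Triple Difference-in-Differences with Unobserved Covariates: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple difference-in-differences is biased when the cells being compared differ in composition, and existing corrections require the relevant covariates to be observed. We determine how much unobserved composition the design can absorb. Suppose there are $S$ states, $G$ groups and $T$ pre-treatment periods, and that the design is valid conditional on a hidden covariate with $K$ values whose distribution varies freely across cells. Let $\kappa=(1/S+1/G+1/T)^{-1}$. The following holds for almost all parameter values. If $K\le\kappa$, weights computed from pre-treatment cell means balance the hidden covariate exactly and identify a causal effect. If $K\ge\kappa+2$, no linear combination of cell-level effects is identified, even from unit-level panel data. A bounded distance below the threshold, the data identify every such combination that knowledge of the cells' compositions would. We also give a $\sqrt n$-consistent estimator.

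---

Triple difference-in-differences (TDID) is meant to remove both state-specific and group-specific shocks. Leventer (2025) shows that the usual implementation fails when these shocks depend on a covariate that is distributed differently across groups, and repairs it by reweighting. That paper also cautions that the repair depends on having the right covariates. An omitted covariate produces the same bias, and it is not available for reweighting. We ask when the bias can be removed anyway.

We keep Leventer's identifying assumption but let the covariate be hidden. Each unit has one of $K$ unobserved types, and TDID is valid within each type. Every state and every group may affect each type differently in each period, and the type mix of each state-by-group cell is unrestricted. We use no proxies or instruments, and we assume no independence of errors over time. The answer is governed by

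$$\kappa=\left(\frac1S+\frac1G+\frac1T\right)^{-1}.$$

There are three identification results, each valid outside a null set of parameters. First, if $K\ge\kappa+2$, no average treatment effect on the treated (ATT) of a cell is identified, and neither is any contrast of such effects. With two states and two groups, one hidden binary covariate already destroys identification, however long the panel.

Second, if $K\le\kappa$, the hidden covariate can be balanced exactly. The model imposes a polynomial restriction on pre-treatment trends, and the gradient of that restriction is a vector of balancing weights. With one type, the restriction is the familiar placebo triple difference and its gradient is $(1,-1,-1,1)$. These two results decide all but at most two values of $K$, in designs of every size and shape.

Third, if $K\le\kappa-23$, the composition of every cell is itself identified, up to a common linear transformation. Learning the true compositions would then identify no further combination of ATTs. The same argument shows that, with enough states and groups, $K$ pre-treatment periods are necessary and sufficient. For estimation, we show that minimum distance on cell means is asymptotically normal and does not require computing the polynomial.

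As an example, suppose one state regulates wages in one industry. Workers differ in unrecorded skill, each state-industry cell has its own skill mix, and state and industry shocks affect skill types differently. With 50 states, 20 industries and 10 pre-treatment periods, the ATT is identified with six skill types and is not identified with seven. If the regulation covers every industry in the state, the weights instead identify a difference in effects between two sets of industries, weighted to have the same hidden skill mix.

The closest work is on TDID with observed covariates: Leventer (2025), Ortiz-Villavicencio and Sant'Anna (2025), Akbari et al. (2025) and Liu (2026), all following Olden and Møen (2022). For difference-in-differences (DID), Wang et al. (2026) bound the bias from omitted covariates. Shi et al. (2022) show that hidden composition generates a factor model for aggregate outcomes. They assume that a type behaves identically in every state, which excludes the shocks that motivate TDID.

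Written as an ordinary factor model, our model has $K(S+G-1)$ factors. Short-panel factor methods need more pre-treatment periods than factors (e.g., Callaway and Karami, 2023), and the example has 414 factors and 10 periods. Kapetanios et al. (2021) and Feng et al. (2024) allow factors specific to each margin of a three-dimensional panel, but let the number of periods grow. To our knowledge, the threshold, the weights and the short-panel recovery of composition are new. We use generic identification in the sense of Allman et al. (2009). The proofs borrow ideas from rigidity theory, which are credited where they appear.

Section 1 sets up the design, and Section 2 states the assumptions and identification results. Section 3 treats estimation, Section 4 evaluates the bounds for several designs, and Section 5 concludes.

## 1 Notation and Setup

There are $S\ge2$ states and $G\ge2$ groups. Each unit belongs to a cell $C=(s,g)$ and is observed in periods $t=0,\dots,T$, where $T\ge1$. No unit is treated before period $T$, so there are $T$ pre-treatment periods. The design of Leventer (2025) is $S=G=2$ and $T=1$, with states in the role of eligibility cohorts.

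**Assumption 1 (Treatment Assignment).** A unit is treated in period $T$ if and only if its cell lies in a known set $\mathcal T$, labeled so that $(1,1)\in\mathcal T$.

We single out Leventer's two mechanisms. In case (i), $\mathcal T=\{(1,1)\}$. In case (ii), $\mathcal T$ consists of all cells of state 1.

Let $Y_t(1)$ and $Y_t(0)$ be the potential outcomes with and without treatment in period $T$. The observed outcome is $Y_t=Y_t(1_{\{C\in\mathcal T\}})$, and $\Delta Y_t=Y_t-Y_{t-1}$. Each unit has a time-invariant type $U\in\{1,\dots,K\}$. The researcher observes $(C,Y_0,\dots,Y_T)$ but not $U$. Write

$$\pi_c(u)=P(U=u\mid C=c),\qquad m_{tc}=\mathbb E[\Delta Y_t\mid C=c].$$

The pre-treatment trends are $m^{\rm pre}=(m_{tc})_{1\le t<T,\,c}$. Observed covariates can be included by conditioning on them throughout.

## 2 Identification

We define the estimands, state the assumptions, and then give one negative and two positive results. Appendix A contains the proofs.

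### 2.1 Estimands

For a treated cell $c$, let

$$ATT(c)=\mathbb E[Y_T(1)-Y_T(0)\mid C=c],$$

$$CATT(c,u)=\mathbb E[Y_T(1)-Y_T(0)\mid C=c,U=u].$$

We study linear combinations $\sum_{c\in\mathcal T}\lambda_cATT(c)$. In case (i) the target is $ATT(1,1)$. In case (ii) the targets are contrasts between groups that hold the distribution of $U$ fixed.

### 2.2 Identification Assumptions

**Assumption 2 (No Anticipation).** $Y_t(1)=Y_t(0)$ for all $t<T$.

**Assumption 3 (TDID Holds Within Types).** There are numbers $\delta_{st}(u)$ and $\gamma_{gt}(u)$ such that, for all $s,g,u$ and $t=1,\dots,T$,

$$\mathbb E[\Delta Y_t(0)\mid C=(s,g),U=u]=\delta_{st}(u)+\gamma_{gt}(u).$$

Equivalently, given $U$, the violation of parallel trends between any two states is the same in every group. This is Assumption 3 of Leventer (2025), imposed in each period with $U$ as the covariate.

**Assumption 4 (Overlap).** Every cell has positive probability. In every cell $c$, we have $P(U=u\mid C=c,Y_0,\dots,Y_T)>0$ almost surely for all $u$, and $(\Delta Y_1,\dots,\Delta Y_T)$ has a finite, nonsingular covariance matrix.

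Thus an outcome path never rules out a type, as happens when outcomes contain noise with full support. The restrictions on the outcome distribution are needed only for the negative results and for inference.

Let $\theta=(\pi,\delta,\gamma)$, where each $\pi_c$ lies in the open simplex and $\delta,\gamma$ are unrestricted. The mean untreated trend of cell $c=(s,g)$ is

$$\mu_{tc}(\theta)=\sum_{u=1}^K\pi_c(u)\big(\delta_{st}(u)+\gamma_{gt}(u)\big).\tag{1}$$

In a treated cell, $m_{Tc}=\mu_{Tc}(\theta)+ATT(c)$. All other entries satisfy $m_{tc}=\mu_{tc}(\theta)$.

An estimand is *identified* at a distribution if it takes the same value under every distribution that satisfies Assumptions 1–4 and gives the same law of the observed data. A statement holds for *generic* $\theta$ if it holds outside a Lebesgue-null set. The competing distributions are not required to be generic.

### 2.3 Identification Results

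By (1), the ordinary triple difference on states $1,2$ and groups $1,2$ has bias

$$\delta_{1T}^\top(\pi_{11}-\pi_{12})-\delta_{2T}^\top(\pi_{21}-\pi_{22})+\gamma_{1T}^\top(\pi_{11}-\pi_{21})-\gamma_{2T}^\top(\pi_{12}-\pi_{22}).$$

This is composition bias of the kind in Leventer's Theorem 1, except that none of its ingredients is observed. Our first result says when no method can remove it. Let $h=SG/(S+G)$.

**Theorem 1.** *Let Assumptions 1–4 hold, and suppose*

$$(K-1)\left(\frac1T+\frac1{\lceil h\rceil}\right)\ge1,\tag{2}$$

*as is the case whenever $K\ge\kappa+2$. For generic $\theta$, the identified set of $(ATT(c))_{c\in\mathcal T}$ contains an open ball around the true value. Hence no nonzero linear combination of the ATTs is identified.*

For the positive results, call a vector $w\in\mathbb R^{SG}$ *balancing* if

$$\sum_g w_{sg}\pi_{sg}(u)=0\ \text{ for all }s,u,\qquad \sum_s w_{sg}\pi_{sg}(u)=0\ \text{ for all }g,u.\tag{3}$$

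Such weights cancel each type within each state and within each group. By (1), they satisfy

$$\sum_c w_c\,m_{Tc}=\sum_{c\in\mathcal T}w_c\,ATT(c).\tag{4}$$

Although (3) involves the unknown shares, a solution can be read from the data.

**Theorem 2.** *Let Assumptions 1–4 hold, and suppose $T\ge2$ and*

$$\frac{K-1}{T-1}+\frac{K(S+G-1)}{SG}<1,\tag{5}$$

*as is the case whenever $K\le\kappa$. There is a polynomial map $w(\cdot)$, depending only on $(S,G,T,K)$, such that $w=w(m^{\rm pre})$ is balancing for every $\theta$, and $w_{11}\ne0$ for generic $\theta$. Whenever $w_{11}\neq0$, the following hold.*

*In case (i),*

$$ATT(1,1)=\sum_c w_c\,m_{Tc}\big/w_{11}.$$

*In case (ii), rescale $w$ so that $\sum_g|w_{1g}|=2$. The positive and negative parts of $(w_{1g})_g$ define two mixtures of treated groups with the same type distribution $\bar\pi$, and*

$$\sum_c w_c\,m_{Tc}=\sum_u\bar\pi(u)\big(CATT^+(u)-CATT^-(u)\big),$$

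*where $CATT^\pm(u)$ is the average effect on type $u$ in the respective mixture.*

These are the counterparts, for a hidden covariate, of the two estimands in Leventer's Theorem 2. In case (ii), the mixtures being compared are determined by the weights. The condition $w_{11}\ne0$ involves only observable pre-treatment means, and the period-$T$ shocks may be arbitrary.

A parameter count suggests the threshold, since there are $SGT$ means and roughly $K(SG+ST+GT)$ parameters. Counting alone proves neither theorem. A polynomial system with more equations than unknowns can have several solutions. Conversely, parameters can be redundant. For an $N\times N$ matrix with $K$ factors, the analogous count suggests a threshold of $N/2$, yet a missing entry is generically determined up to $K=N-1$. Theorem 1 shows that TDID has no comparable redundancy.

Theorem 2 supplies one balancing vector. The next result recovers all of them.

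**Theorem 3.** *Let Assumptions 1–4 hold with $K\ge2$, and consider the condition*

$$(K+23)\left(\frac1S+\frac1G\right)+\frac{K-1}{d}\le1.\tag{6}$$

*(a) Suppose (6) holds with $d=T-1\ge1$, as is the case whenever $K\le\kappa-23$. For generic $\theta$, the pre-treatment trends determine $(\pi_c)_c$ up to one invertible linear map common to all cells. For any $\mathcal T$, the estimand $\sum_{c\in\mathcal T}\lambda_cATT(c)$ is identified if and only if $\lambda$ is the restriction to $\mathcal T$ of a balancing vector. The same criterion applies if $\pi$ is known.*

*(b) Suppose (6) holds with $d=T$. In case (i), $ATT(1,1)$ is identified for generic $\theta$.*

*In particular, if $h\ge K(K+23)$, then in case (i) $ATT(1,1)$ is generically identified if and only if $T\ge K$.*

The design therefore passes from recovering every cell's composition to identifying no combination of ATTs within a window of $K$ whose width does not grow with $S$, $G$ or $T$. We have not optimized the constant 23. For small designs, Theorems 1 and 2 are the informative bounds.

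## 3 Estimation

The polynomial behind Theorem 2 may have high degree, but estimation does not use it. Consider case (i) and an i.i.d. sample of $n$ units. Let $\widehat m\in\mathbb R^{SGT}$ collect the sample cell means of $\Delta Y_t$. Then $\sqrt n(\widehat m-m)\to N(0,\Sigma)$, where $\Sigma$ is block diagonal and nonsingular. Let $\widehat\Sigma$ be its sample analog.

Let $\iota$ be the unit vector for period $T$ in cell $(1,1)$, and define

$$Q_n(\tau)=\inf_\theta\ n\,\big(\widehat m-\mu(\theta)-\tau\iota\big)^\top\widehat\Sigma^{-1}\big(\widehat m-\mu(\theta)-\tau\iota\big).$$

Let $\widehat\tau$ minimize $Q_n$ to within $1/n$. Write $\tau_0=ATT(1,1)$, let $J$ be the Jacobian of $\mu$ at the true $\theta$, and let $r=\operatorname{rank}J$.

**Theorem 4.** *Under the conditions of Theorem 2, in case (i) and for generic $\theta$,*

$$\sqrt n(\widehat\tau-\tau_0)\to N(0,\sigma^2),\qquad \sigma^{-2}=\min_{v\in\operatorname{col}J}(\iota-v)^\top\Sigma^{-1}(\iota-v)>0.$$

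*Moreover, $Q_n(\tau_0)-Q_n(\widehat\tau)\to\chi^2_1$ and $Q_n(\widehat\tau)\to\chi^2_{SGT-r-1}$ in distribution.*

The first chi-squared limit gives a confidence set, and the second gives a specification test. These limits are pointwise and may be poor approximations when types are nearly indistinguishable. The conservative set $\{\tau:Q_n(\tau)\le\chi^2_{SGT,1-\alpha}\}$ has asymptotic coverage at least $1-\alpha$ at every $\theta$, because the true $\theta$ is a candidate in the infimum. The objective is nonconvex, and the theorem concerns its global minimum.

## 4 Numerical Illustration

Table 1 evaluates conditions (2) and (5). In three of the five designs, they determine exactly how many types the design can absorb.

**Table 1: Hidden types and identification**

| $S$ | $G$ | $T$ | $\kappa$ | Identified for $K\le$ | Not identified for $K\ge$ | Factors |
|---|---|---|---|---|---|---|
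| 2 | 2 | 10 | 0.91 | 1 | 2 | 3 |
| 50 | 5 | 3 | 1.81 | 2 | 3 | 108 |
| 50 | 10 | 10 | 4.55 | 4 | 6 | 236 |
| 50 | 20 | 10 | 5.88 | 6 | 7 | 414 |
| 50 | 50 | 20 | 11.11 | 11 | 13 | 1089 |

*Notes:* Entries refer to $ATT(1,1)$ in case (i), for generic $\theta$. The last column is $K(S+G-1)$ at the largest $K$ satisfying (5).

## 5 Conclusion

TDID can be corrected for differences in composition without observing the covariate responsible for them. The number of hidden types it can absorb is, to within two, one third of the harmonic mean of the numbers of states, groups and pre-treatment periods. The smallest of these three numbers therefore matters most.

We leave open the at most two values of $K$ not covered by (2) or (5). We also do not treat composition that changes over time, or cell-by-period shocks that violate Assumption 3. Four remarks bear on practice.

**Remark 1 (Choosing $K$).** The weight $w_{11}$ vanishes whenever $K-1$ types fit the pre-treatment trends, as shown in the proof of Theorem 2. Under (5), therefore, the true $K$ is generically the smallest one that fits. Genericity has substantive content here. It excludes types that behave identically before treatment and diverge only afterwards.

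**Remark 2 (Continuous covariates).** Suppose instead that $K-1$ unobserved controls enter untreated trends linearly, with intercepts and slopes that are sums of state-by-period and group-by-period terms. Then (1) still holds, with $\pi_c$ containing the cell means of the controls and one minus their sum. The proofs of the positive results do not use $\pi_c\ge0$, so they cover this model, with balance referring to the means of the controls.

**Remark 3 (Staggered adoption).** Case (i) applies to any sub-table in which only one cell has been treated. For later post-treatment periods, replace $\Delta Y_T$ with the change since the last pre-treatment period. This change also satisfies Assumption 3.

**Remark 4 (Restrictions on sorting).** Theorem 1 relies on unrestricted composition. Suppose instead that state and group are independent given type, so that $P(C=(s,g),U=u)=a_s(u)b_g(u)$. Suppose also that the matrix $N$ of cell probabilities has rank $K$. Then $x^\top N=0$ implies $\sum_sx_sa_s(u)=0$ for all $u$, and $Ny=0$ implies $\sum_gy_gb_g(u)=0$. Hence $w_{sg}=x_sy_gN_{sg}$ is balancing. In case (i), one pre-treatment period then suffices whenever such vectors exist with $x_1y_1\ne0$.

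## Appendix A: Proofs

We fix notation, establish six lemmas, and then prove the theorems. Theorem 1 uses Lemmas 1–3, Theorem 2 uses none of them, and Lemmas 4–6 serve only Theorem 3.

Let $k=K-1$, and let $d\in\{T-1,T\}$ be the number of trends under consideration. When $d>k$, put $\rho=d/(d-k)$. Regard states and groups as the vertices $v$ of a complete bipartite graph whose edges are the cells. For any family $(M_v)$ and any cell $c=(s,g)$, write $M_c=M_s-M_g$.

Define the $d\times K$ matrices $B_s=(\delta_{st}(u))$ and $B_g=-(\gamma_{gt}(u))$. Then (1) reads $\mu_c=B_c\pi_c\in\mathbb R^d$. Let $D$ be the $K\times k$ matrix with columns $e_u-e_K$, and set

$$P_v=B_vD,\qquad H_c=\operatorname{col}P_c.$$

As $B$ varies, the $P_v$ range freely over $d\times k$ matrices. The derivative of $\mu$ in the direction $\dot B_v=M_v$, $\dot\pi_c=Dz_c$ is

$$(M,z)\longmapsto(M_c\pi_c+P_cz_c)_c.\tag{7}$$

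Since $\mu$ is polynomial, we may let $\pi_c$ range over the whole hyperplane $\mathbf 1^\top\pi_c=1$ when convenient. We use two standard facts.

**(F1)** A matrix with polynomial entries has its maximal rank at generic points.

**(F2)** Let $f$ be a polynomial map on an open semialgebraic set, with maximal Jacobian rank $r$. For generic $\theta$, the Jacobian has rank $r$ at every point of $f^{-1}(f(\theta))$, and the image of $f$ coincides near $f(\theta)$ with a smooth $r$-dimensional manifold.

Fact (F2) follows from semialgebraic stratification (Bochnak et al., 1998, Chapters 2 and 9). The values at which either conclusion fails form a semialgebraic set of dimension less than $r$. Its preimage is null, because near a point of rank $r$ the map is a submersion onto an $r$-dimensional manifold.

The first lemma shows that unit-level data cannot separate nearby parameters with the same observable means.

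**Lemma 1.** *Let a distribution satisfy Assumptions 1–4 with parameter $\theta$. Suppose $\tilde\theta$ is sufficiently close to $\theta$, and $\mu(\tilde\theta)=\mu(\theta)$ except possibly in period $T$ in treated cells. Then some distribution with parameter $\tilde\theta$ satisfies Assumptions 1–4 and gives the same law of the observed data.*

*Proof.* Work conditionally on a cell $c=(s,g)$. Let $j=T-1$ if $c$ is treated and $j=T$ otherwise. Put $R=(1,\Delta Y_1,\dots,\Delta Y_j)^\top$ and $f_u=P(U=u\mid C=c,Y_0,\dots,Y_T)$. Then

$$\mathbb E[f_uR]=\zeta_u(\theta):=\pi_c(u)\big(1,(\delta_{st}(u)+\gamma_{gt}(u))_{t\le j}\big)^\top.$$

By hypothesis, $\sum_u\zeta_u(\tilde\theta)=\sum_u\zeta_u(\theta)$.

Let $I$ be the indicator of $\{\min_uf_u\ge\varepsilon,\ \|R\|\le1/\varepsilon\}$. By Assumption 4 and dominated convergence, $\Omega=\mathbb E[IRR^\top]$ is nonsingular for small $\varepsilon$. Define

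$$\tilde f_u=f_u+I\,R^\top\Omega^{-1}\big(\zeta_u(\tilde\theta)-\zeta_u(\theta)\big).$$

These functions sum to one, are positive when $\tilde\theta$ is close to $\theta$, and satisfy $\mathbb E[\tilde f_uR]=\zeta_u(\tilde\theta)$.

Keep the observed data and draw a new type $\tilde U$ with conditional probabilities $\tilde f_u$. In treated cells, set the unobserved outcome to $Y_T(0)=Y_{T-1}+\tilde\delta_{sT}(\tilde U)+\tilde\gamma_{gT}(\tilde U)$. The resulting distribution has the required properties. ∎

**Lemma 2.** *Each cell can be assigned to one of its two vertices, called its owner, so that every vertex owns $\lfloor h\rfloor$ or $\lceil h\rceil$ cells.*

*Proof.* Give a fraction $S/(S+G)$ of each cell to its state and the remainder to its group. Every vertex receives exactly $h$. This is a feasible flow from cells to vertices under the integer bounds $\lfloor h\rfloor$ and $\lceil h\rceil$, so an integral feasible flow exists. ∎

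**Lemma 3.** *Let $d>k$. For generic $a_1,\dots,a_j\in\mathbb R^L$ and $N_1,\dots,N_j\in\mathbb R^{d\times k}$, the map*

$$\mathbb R^{d\times L}\ni M\longmapsto(Ma_i\bmod\operatorname{col}N_i)_{i\le j}$$

*is surjective if $j\le L\rho$ and injective if $j\ge L\rho$.*

*Proof.* By (F1) applied to $(M,z)\mapsto(Ma_i+N_iz_i)_i$, one example with every $N_i$ of rank $k$ suffices.

Lay $j$ consecutive intervals $I_1,\dots,I_j$ of length $d-k$ around the cycle $\{1,\dots,d\}$. Each coordinate $t$ is covered $j_t$ times, where $j_t\in\{\lfloor j/\rho\rfloor,\lceil j/\rho\rceil\}$. Let the columns of $N_i$ be the coordinate vectors outside $I_i$, and take the $a_i$ in general position.

The map then splits over the rows of $M$, and row $t$ is evaluated at $j_t$ of the $a_i$. If $j\le L\rho$, every $j_t\le L$, which gives surjectivity. If $j\ge L\rho$, every $j_t\ge L$, which gives injectivity. ∎

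Rescaling the $a_i$ does not affect Lemma 3, so they may be normalized to sum to one. We apply the lemma to cells that share a vertex. Their other endpoints are distinct, so their matrices $P_c$ vary freely.

The next proof adapts the perturbation argument behind the geometric Dilworth truncation of Lovász (1977). The case $k=1$ is known from the theory of parallel redrawings (Whiteley, 1996).

**Lemma 4.** *Let $d>k\ge1$, and consider a complete sub-table with $p\ge2\rho$ states and $q\ge2\rho$ groups. For generic $P$, any vectors $x_v\in\mathbb R^d$ with $x_c\in H_c$ in all its cells have the form $x_v=x_0+P_vz$, for some $x_0\in\mathbb R^d$ and $z\in\mathbb R^k$.*

*Proof.* Let $\Lambda_P(x,z)=(x_c-P_cz_c)_c$, and choose $(z_c)$ with $\Lambda_P(x,z)=0$. The orthogonal complement $\mathcal W$ of the image of $\Lambda_P$ consists of the arrays $\omega=(\omega_c)$ with $\omega_c\in H_c^\perp$ that sum to zero within each state and each group. Since $1/p+1/q\le1/\rho$,

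$$\dim\mathcal W\ge(d-k)pq-d(p+q-1)>0.$$

At generic $P$, the rank of $\Lambda_P$ is locally constant. Hence $(x,z)$ extends to a smooth family of kernel vectors along any path $P+\varepsilon\dot P$. Differentiating and pairing with $\omega\in\mathcal W$ gives

$$\sum_c\omega_c^\top\dot P_cz_c=0\quad\text{for every }\dot P.$$

So for each coordinate $i\le k$, the array $(z_{c,i}\,\omega_c)_c$ also sums to zero within each state and each group, and lies in $\mathcal W$. By iteration, $\mathcal W$ is closed under cellwise multiplication by any polynomial in $z_c$. In particular, it is closed under multiplication by the indicator of any level set of $c\mapsto z_c$.

Call a set of cells *separating* if multiplication by its indicator preserves $\mathcal W$. The separating sets form a Boolean algebra. A set is separating exactly when the subspaces of $\mathcal W$ supported on it and on its complement have dimensions summing to $\dim\mathcal W$. By (F1), these dimensions take fixed values at generic $P$. The algebra is therefore invariant under permutations of states and of groups.

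Some atom of the algebra supports a nonzero $\omega\in\mathcal W$. By the zero-sum conditions, this atom contains two cells in the same state and two cells in the same group. By invariance, any two cells that share a state or a group lie in a common atom, so there is only one atom. Thus $z_c$ equals a constant $z$, and $x_v-P_vz$ is constant across vertices. ∎

**Lemma 5.** *Let $K\ge2$, $d>k$ and $h\ge(K+23)\rho$. Let $\mathcal E$ contain all cells but at most two. For generic $\theta$, every family of $d\times K$ matrices satisfying*

$$M_c\pi_c\in H_c\quad\text{for all }c\in\mathcal E\tag{8}$$

*has the form $M_v=X+P_vZ$, with $X\in\mathbb R^{d\times K}$ and $Z\in\mathbb R^{k\times K}$. Equivalently, the map (7), with $c$ restricted to $\mathcal E$, has a kernel of dimension $K(d+k)$.*

*Proof.* Call the families $X+P_vZ$ *trivial*. They always satisfy (8). When every $P_c$ has rank $k$, they form a space of dimension $K(d+k)$, and $M$ determines $z$ in the kernel of (7). By (F1), it suffices to take $P$ generic and construct one $\pi$ for which all solutions of (8) are trivial.

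By symmetry assume $S\ge G$, so that $S\ge2h\ge2(K+23)\rho$. Put $q=\lceil2\rho\rceil$ and $p=2q-2$. Since $\rho>1$, we have $3\le q<p<4\rho$. Reserve the following disjoint sets of groups:

- four *seed* sets $\mathcal G_0,\dots,\mathcal G_3$, each of size $q$;
- $2p$ *anchors*;
- two *spares*, chosen to cover the cells outside $\mathcal E$.

This reserves $8q-2<22\rho<G$ groups. Call the other groups *ordinary*. Also choose disjoint sets of states $\mathcal S_1,\dots,\mathcal S_{\lceil K/2\rceil}$, each of size $p$. This is possible because $p\lceil K/2\rceil<2(K+1)\rho\le S$. Let $V_i$ be the span of the $e_u$ with $\lceil u/2\rceil=i$.

We assign shares to disjoint sets of cells in five steps, and follow an arbitrary solution $M$ of (8). The assignments do not depend on $M$. They impose finitely many genericity conditions, which can be met simultaneously.

*Step 1: the states in $\mathcal S_i$.* For each type $u$, set $\pi_c=e_u$ on $\mathcal S_{\lceil u/2\rceil}\times\mathcal G_{u\bmod4}$. These sub-tables have no cells in common. By Lemma 4, there are $x_u,z_u$ with $M_ve_u=x_u+P_vz_u$ at all vertices of the $u$th sub-table. Subtract the trivial family whose $X$ and $Z$ have columns $x_u$ and $z_u$. Now $M_s$ vanishes on $V_i$ for every $s\in\mathcal S_i$. It remains to show that $M=0$.

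*Step 2: the anchors.* Order each $\mathcal S_i$ cyclically. Match the $2p$ anchors with the $p$ intervals of $q$ consecutive states in $\mathcal S_i$, two anchors to each interval. On the cells joining an anchor $g$ to its interval, take $\pi_c$ generic in $V_i$. There, (8) reads $M_g\pi_c\in H_c$. Since $q\ge2\rho\ge\rho\dim V_i$, Lemma 3 shows that $M_g$ vanishes on $V_i$. This holds for every $i$, so $M_g=0$ for every anchor.

*Step 3: one generic direction for each state.* A state in $\mathcal S_i$ lies outside $p-q=q-2$ of the intervals. So every state has at least $2(q-2)\ge q-1\ge\rho$ unused cells with anchors. Choose generic share vectors $a_s\in\mathbb R^K$, and set $\pi_c=a_s$ on these cells. Lemma 3 with $L=1$ gives $M_sa_s=0$ for every state $s$.

*Step 4: the ordinary groups and all states.* Let $G'$ be the number of ordinary groups. The function $x\mapsto Sx/(S+x)$ is 1-Lipschitz, so

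$$\frac{SG'}{S+G'}>h-22\rho>K\rho+1.$$

Applying Lemma 2 to this sub-table, we let each of its vertices own at least $K\rho$ cells.

On a cell $(s,g)$ owned by $g$, set $\pi_c=a_s$. By Step 3, (8) reads $M_ga_s\in H_c$. Lemma 3 with $L=K$ gives $M_g=0$ for every ordinary group. On cells owned by a state, take $\pi_c$ generic. Lemma 3 then gives $M_s=0$ for every state.

*Step 5: the seeds and spares.* A seed group has used at most $p\lceil K/4\rceil<(K+3)\rho$ cells, and a spare lacks at most two. Each therefore has at least $K\rho$ unused cells in $\mathcal E$. Take $\pi_c$ generic on them. Lemma 3 gives $M_g=0$.

Shares in any remaining cells are arbitrary. ∎

The next step passes from local to global uniqueness. It parallels the theorem of Connelly et al. (2013) that generic redundantly rigid body–bar frameworks are globally rigid.

**Lemma 6.** *Let $K\ge2$, $d>k$ and $h\ge(K+23)\rho$, and let $\theta$ be generic. Suppose $\tilde\theta$ satisfies $\tilde B_c\tilde\pi_c=B_c\pi_c$ for all $c\ne(1,1)$, and that the first $k$ coordinates also agree at $c=(1,1)$. Then there is an invertible $A$ such that $\tilde B_c=B_cA$ and $A\tilde\pi_c=\pi_c$ for all cells $c$.*

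*Proof.* Let $\mathcal E$ be the set of cells other than $(1,1)$. Define the affine spaces

$$\mathcal A_c(B)=\{B_cx:\mathbf 1^\top x=1\}.$$

They have dimension at most $k$, with equality for generic $B$. We first show that $\mathcal A_c(\tilde B)=\mathcal A_c(B)$ for every $c\in\mathcal E$.

Fix $c_0\in\mathcal E$. Let $f$ map $\phi=(B,(\pi_c)_{c\in\mathcal E\setminus\{c_0\}})$ to the means of the cells in $\mathcal E\setminus\{c_0\}$, with shares ranging over the hyperplane. By Lemma 5 and (F2), for generic $\phi$ the Jacobian kernel has dimension $K(d+k)$ throughout the fiber $f^{-1}(f(\phi))$. The fiber is therefore a manifold of that dimension.

At any point of this fiber, the shares span $\mathbb R^K$. Otherwise, take $y\ne0$ orthogonal to all of them. The families $M_v=x_vy^\top$, with $z=0$, would give a kernel of dimension at least $d(S+G)$. This exceeds $K(d+k)$, because $S+G\ge4h>2K$.

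Consider the transformations

$$B_v\mapsto B_vA+X,\qquad \pi_c\mapsto A^{-1}\pi_c,$$

where $A$ is invertible and $\mathbf 1^\top A=\mathbf 1^\top$. They form a group of dimension $K(d+k)$ that preserves both the fiber and $\mathcal A_{c_0}$. Because the shares span, the group acts freely on the fiber. By invariance of domain, its orbits are open in the fiber, so there are countably many of them. Hence $\mathcal A_{c_0}$ takes countably many values on the fiber.

These values do not depend on $\pi_{c_0}$. Each value other than $\mathcal A_{c_0}(B)$ meets $\mathcal A_{c_0}(B)$ in a proper affine subspace or not at all. For almost every $\pi_{c_0}$, the point $B_{c_0}\pi_{c_0}$ therefore lies in none of these other values. But it lies in $\mathcal A_{c_0}(\tilde B)$ by hypothesis. The exceptional set of $\theta$ is semialgebraic, hence measurable, so Fubini's theorem proves the claim for $c_0$. A finite union of null sets covers all $c_0\in\mathcal E$.

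Now put $M_v=\tilde B_v-B_v$. For $c\in\mathcal E$, the vector $M_c\pi_c$ is a difference of two points of $\mathcal A_c(B)$, so it lies in $H_c$. Lemma 5 gives $M_v=X+P_vZ$. Thus $\tilde B_c=B_cA$ in every cell, where $A=I+DZ$ satisfies $\mathbf 1^\top A=\mathbf 1^\top$.

Finally, write $A\tilde\pi_c-\pi_c=Dz_c$. By hypothesis, the first $k$ coordinates of $P_cz_c$ vanish in every cell. The top $k\times k$ block of $P_c$ is generically invertible, so $z_c=0$. Since the $\pi_c$ span $\mathbb R^K$, the matrix $A$ is invertible. ∎

**Proof of Theorem 1.** The function $x\mapsto(1/T+1/x)^{-1}$ is 1-Lipschitz and equals $\kappa$ at $x=h$. Its value at $\lceil h\rceil$ is thus at most $\kappa+1$, so $K\ge\kappa+2$ implies (2).

Take $d=T$. We show that (7) is surjective at some $\theta$. If $k\ge d$, then $H_c=\mathbb R^d$ for generic $P$, which suffices. Otherwise, (2) is equivalent to $\lceil h\rceil\le k\rho$.

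Assign owners as in Lemma 2. Choose a generic point $a_v$ of the simplex for every vertex, and take $P$ generic. If the cell $c$ joining $v$ and $v'$ is owned by $v$, set $\pi_c=a_{v'}$. Consider only directions with $M_va_v=0$ for all $v$. For such a cell,

$$M_c\pi_c=\pm(M_v-M_{v'})a_{v'}=\pm M_va_{v'}.$$

Modulo the spaces $H_c$, the map (7) is then a direct sum of one map per vertex. At $v$, the unknown $M_v$ is an arbitrary linear map on the $k$-dimensional space $\mathbb R^K/\mathbb Ra_v$. It is evaluated at no more than $\lceil h\rceil\le k\rho$ vectors $a_{v'}$. These are generic in the quotient, since the hyperplane $\mathbf 1^\top x=1$ projects bijectively onto it. By Lemma 3 with $L=k$, every summand is surjective, and hence so is (7).

By (F1), $\mu$ is a submersion at generic $\theta$. Every sufficiently small change in the entries $(\mu_{Tc})_{c\in\mathcal T}$, with all other entries fixed, is therefore produced by some $\tilde\theta$ near $\theta$. Lemma 1 realizes $\tilde\theta$ without changing the law of the observed data. Since $ATT(c)=m_{Tc}-\mu_{Tc}$, the vector of ATTs changes by the opposite amount. ∎

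**Proof of Theorem 2.** If $K\le\kappa$, then $K<T$ and $(K-1)/(T-1)\le K/T$. The left side of (5) is then less than $K/\kappa\le1$.

Take $d=T-1$. Subtracting a common matrix from every $B_v$ leaves $\mu$ unchanged. The $dSG$ pre-treatment means are therefore polynomials in $kSG+dK(S+G-1)$ variables. By (5), there are more means than variables, so the means are algebraically dependent. Among the nonzero polynomials $F$ satisfying

$$F(\mu^{\rm pre}(\theta))=0\quad\text{for all }\theta,\tag{9}$$

choose one of least degree. It is nonconstant. The model is invariant under permutations of states, of groups and of pre-treatment trends, so we may assume that $F$ involves the variable $m_{1,(1,1)}$. Define

$$w_c=\partial F/\partial m_{1c}.$$

Differentiating (9) with respect to $\delta_{s1}(u)$ and $\gamma_{g1}(u)$ gives exactly the equations (3), at every $\theta$. This is the tangent-space argument of Terracini's lemma (see Landsberg, 2012). The polynomial $w_{11}$ is nonzero and has lower degree than $F$. By minimality, $w_{11}(\mu^{\rm pre}(\theta))$ is not identically zero, so it is nonzero for generic $\theta$.

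Case (i) now follows from (4). In case (ii), summing the first equation of (3) over $u$ gives $\sum_gw_{1g}=0$. After rescaling, the positive and negative parts $w^\pm_{1g}$ each sum to one. By (3), $\bar\pi(u)=\sum_gw^\pm_{1g}\pi_{1g}(u)$ is the same for both signs. The stated formula is then (4), with

$$CATT^\pm(u)=\sum_g\frac{w_{1g}^\pm\pi_{1g}(u)}{\bar\pi(u)}\,CATT((1,g),u).$$

For Remark 1, start from a model with $K-1$ types. Add a $K$th type with share $\varepsilon$ in cell $(1,1)$, share zero elsewhere, and an arbitrary trend vector. The identity (9) extends to these boundary shares. Differentiating it at $\varepsilon=0$ shows that every partial derivative of $F$ in the coordinates of cell $(1,1)$ vanishes. ∎

**Proof of Theorem 3.** Condition (6) is equivalent to $d>k$ and $h\ge(K+23)\rho$. If $K\le\kappa-23$, it holds with $d=T-1$, because $(K-1)/(T-1)\le(K+23)/T$.

(a) Apply Lemma 6 with $d=T-1$. Every model with the same pre-treatment means has $\tilde\pi_c=A^{-1}\pi_c$, and hence the same balancing vectors. By (4), the restriction of a balancing vector to $\mathcal T$ gives an identified estimand.

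Conversely, the balancing vectors form the orthogonal complement of

$$\mathcal L=\big\{((x_s+y_g)^\top\pi_{sg})_{s,g}:x_s,y_g\in\mathbb R^K\big\}.$$

If $\lambda$ is not the restriction of a balancing vector, then some $\ell\in\mathcal L$ vanishes outside $\mathcal T$ and has $\sum_{c\in\mathcal T}\lambda_c\ell_c\ne0$. Add a small multiple of the corresponding $(x_s,y_g)$ to $(\delta_{sT},\gamma_{gT})$. By Lemma 1, this changes the estimand while preserving both $\pi$ and the law of the observed data.

(b) Apply Lemma 6 with $d=T$. Untreated means are observed in every cell other than $(1,1)$, and in the first $T-1\ge k$ coordinates of that cell. Every observationally equivalent model therefore has

$$\tilde B_c\tilde\pi_c=B_cA\tilde\pi_c=B_c\pi_c\quad\text{at }c=(1,1).$$

The last coordinate is the counterfactual trend, so $ATT(1,1)$ is identified.

If $h\ge K(K+23)$, then (6) holds with $d=T$ for every $T\ge K$. If $T\le K-1$, then (2) holds and Theorem 1 applies. ∎

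**Proof of Theorem 4.** Let $\mathcal X\subset\mathbb R^{SGT}$ be the image of $\mu$. By (F2), for generic $\theta$ it coincides near $\mu(\theta)$ with a smooth $r$-dimensional manifold, whose tangent space is $\operatorname{col}J$.

On the open set where $w_{11}(x^{\rm pre})\ne0$, define the smooth function

$$\psi(x)=\sum_cw_c(x^{\rm pre})\,x_{Tc}\big/w_{11}(x^{\rm pre}).$$

For generic $\theta$, this set contains both $m$ and $\mu(\theta)$. By Theorem 2, $\psi(x+\tau\iota)=\tau$ for all $\tau$ and all $x\in\mathcal X$ in this set. Hence $\nabla\psi(m)$ annihilates $\operatorname{col}J$ and has inner product one with $\iota$, so $\iota\notin\operatorname{col}J$.

Let $(\widehat x,\widehat\tau)\in\mathcal X\times\mathbb R$ minimize the objective to within $2/n$. The objective is $O_p(1)$ at the truth, so $\widehat x+\widehat\tau\iota=m+O_p(n^{-1/2})$. Applying $\psi$ gives $\widehat\tau=\tau_0+O_p(n^{-1/2})$, and therefore $\widehat x=\mu(\theta)+O_p(n^{-1/2})$. The fit constrained to $\tau=\tau_0$ is localized in the same way.

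With probability tending to one, both fits lie in a fixed chart of $\mathcal X$ around $\mu(\theta)$. In that chart, the problem is optimally weighted minimum distance with $r+1$ parameters, an interior true value, and a Jacobian of full column rank spanning $\operatorname{col}J+\mathbb R\iota$. By the usual expansion (Newey and McFadden, 1994), it is asymptotically equivalent to generalized least squares of a $N(0,\Sigma)$ vector on that space.

In this regression, the coefficient on $\iota$ has variance $\sigma^2$. The residual sum of squares is $\chi^2_{SGT-r-1}$, and dropping $\iota$ increases it by a $\chi^2_1$ variable. ∎
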